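\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\LL}{\mathbb{L}^2}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\card}{card}

\begin{document}

\title{Pulse density and feedback gain in the finite-time stabilization of the heat equation with dynamic boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the heat equation with dynamic boundary conditions and surface diffusion in a bounded $C^2$ domain. An impulse feedback measures and acts on one set of positive measure that is not dense in the domain. We characterize the pulse times and gains for which the solution issued from any initial time $\sigma$ can be made to decay like $\exp\big(\frac{C}{T-\sigma}-\frac{a}{T-t}\big)$. The characterization is exact up to a constant factor in $\ln(1+\text{gain})$. For pulses at the times $T(1-(k+1)^{-p})$, stabilization in time $T$ from every initial time is possible with uniformly bounded feedback operators if and only if $p\le 1$, and with operators tending to zero in norm if and only if $p<1$. For feedback acting at all times, the optimal order of the gain is $(T-t)^{-2}$. Earlier constructions give bounds of order $\e^{C/(T-t)}$. The proof stores a copy of the low frequencies inside the control region and amplifies it by many weak pulses.
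\end{abstract}

\section{Introduction}\label{sec1}

This paper is about the size of the feedback operators that are needed to bring the heat equation with dynamic boundary conditions to rest at a given time, when the control is impulsive and localized.

Fix $T>0$ and a bounded connected open set $\Omega\subset\mathbb{R}^N$, $N\ge2$, with boundary $\Gamma$ of class $C^2$. Let $\omega\subset\Omega$ be a measurable set of positive measure, and let $0=\tau_0<\tau_1<\tau_2<\cdots$ converge to $T$. These assumptions are in force in all statements. For an initial time $\sigma\in[0,T)$, we consider
\begin{equation}\label{sys}
\begin{cases}
\partial_t\psi-\Delta\psi=0 & \text{in }\Omega,\ \ t\in(\sigma,T)\setminus\{\tau_k\}_k,\\
\partial_t\psi_\Gamma-\Delta_\Gamma\psi_\Gamma+\partial_\nu\psi=0,\quad \psi_\Gamma=\psi_{|\Gamma} & \text{on }\Gamma,\ \ t\in(\sigma,T)\setminus\{\tau_k\}_k,\\
\psi(\tau_k)=\psi(\tau_k^-)+\mathbf{1}_\omega h_k,\quad \psi_\Gamma(\tau_k)=\psi_\Gamma(\tau_k^-) & \text{for }\tau_k>\sigma,\\
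\Psi(\sigma)=\Psi_0.
\end{cases}
\end{equation}
The state $\Psi=(\psi,\psi_\Gamma)$ belongs to $\LL=L^2(\Omega)\times L^2(\Gamma)$, whose norm is written $\|\cdot\|$. The symbol $\Delta_\Gamma$ denotes the Laplace--Beltrami operator, and $\nu$ is the outer unit normal. We look for controls in the form of an output feedback
\begin{equation}\label{fb}
h_k=\cL_k\big(\psi(\tau_k^-)_{|\omega}\big),\qquad k\ge1,
\end{equation}
where $\cL_k$ is a bounded linear operator on $L^2(\omega)$. Its norm $\|\cL_k\|$ is the \emph{gain} of the $k$-th pulse. We also put
\[
d_\omega=\sup_{x\in\Omega}\dist(x,\omega).
\]
This number is positive exactly when $\omega$ is not dense in $\Omega$, for instance when $\omega\Subset\Omega$.

Dynamic boundary conditions describe a boundary that stores and conducts heat; see \cite{Go} for their derivation. Null controllability by controls acting during a whole time interval is due to Maniar, Meyries and Schnaubelt \cite{MMS}.

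For impulse controls and Dirichlet conditions, Phung, Wang and Xu \cite{PWX} obtained any exponential decay rate $\gamma$ by an output feedback of norm at most $C\e^{C\gamma}$. Buffe and Phung \cite{BP} obtained finite-time stabilization of a degenerate parabolic equation by pulses that accumulate geometrically at $T$. The work closest to ours is that of Chorfi, El Guermai, Maniar and Zouhair \cite{CGMZ}, who carried this strategy over to \eqref{sys}. They take an open set $\omega\Subset\Omega$, measure the whole state at the times $t_k=T(1-b^{-k})$, act at the times $(t_k+t_{k+1})/2$, and prove
\begin{equation}\label{old}
\|\Psi(t)\|\le C\e^{-\frac1K\frac{T}{T-t}}\|\Psi(0)\|
\end{equation}
for some $C,K>0$. Their bound for the gains is $\e^{Cb^k}$. Degenerate singular equations are treated in \cite{ZGO}. In open loop, and for Dirichlet or Neumann conditions, Burq and Moyano \cite{BM} proved null controllability from measurable sets for all pulse sequences in which each gap is at least a fixed multiple of the preceding one.

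Exponentially large bounds also appear when the feedback acts at all times. Coron and Nguyen \cite{CN} and Xiang \cite{Xi} reach zero in finite time by concatenating stationary laws with increasing decay rates $\lambda$ and norms at most $\e^{C\sqrt\lambda}$. The recent linear quadratic design of Xiang, Xiao and Zhang \cite{XXZ} obeys the same bound. With $\lambda$ of order $(T-t)^{-2}$, this gives $\e^{C/(T-t)}$. We know of no better bound for a localized control, even with static boundary conditions.

We show that such gains are not needed, and we determine how the density of the pulses can be traded against their gain. Since a feedback should also correct a perturbation that occurs after the start, we require it to work from every initial time.

\begin{definition}\label{def}
The operators $(\cL_k)$ \emph{stabilize \eqref{sys} in time $T$} if, for all $\sigma\in[0,T)$ and $\Psi_0\in\LL$, the solution of \eqref{sys}--\eqref{fb} tends to $0$ as $t\to T^-$. They stabilize it \emph{with rate $a>0$} if there is $C>0$ such that all these solutions satisfy
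\begin{equation}\label{rate}
\|\Psi(t)\|\le\exp\Big(\frac{C}{T-\sigma}-\frac{a}{T-t}\Big)\|\Psi_0\|,\qquad 0\le\sigma\le t<T.
\end{equation}
\end{definition}

For $b>1$ and $0<s\le T$, let $I_b(s)=(T-s,\,T-s/b]$. Our main result, proved in Section \ref{sec4}, covers arbitrary pulse times and arbitrary gain profiles.

\begin{theorem}\label{main}
Let $(\beta_k)_{k\ge1}$ be nonnegative numbers. Consider the following statements.
\begin{itemize}
\item[(i)] There is $b>1$ such that
\[
\liminf_{s\to0^+}\ s\sum_{\tau_k\in I_b(s)}\beta_k>0.
\]
\item[(ii)] For every $a>0$, there are $\kappa>0$ and finite-rank operators $\cL_k$ that stabilize \eqref{sys} with rate $a$ and satisfy
\begin{equation}\label{gain}
\ln(1+\|\cL_k\|)\le\kappa\beta_k\qquad\text{for all }k\ge1.
\end{equation}
\item[(iii)] For some $a,\kappa>0$, there are bounded operators $\cL_k$ that stabilize \eqref{sys} with rate $a$ and satisfy \eqref{gain}.
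\end{itemize}
Then {\rm(i)} implies {\rm(ii)}, and {\rm(ii)} implies {\rm(iii)}. If $d_\omega>0$, the three statements are equivalent.
\end{theorem}

\begin{corollary}\label{cor}
Assume that $d_\omega>0$, and let $a>0$.
\begin{itemize}
\item[(1)] Stabilization with rate $a$ and $\sup_k\|\cL_k\|<\infty$ is possible if and only if there are $b>1$ and $c>0$ such that $\card\{k:\tau_k\in I_b(s)\}\ge c/s$ for all small $s$.
\item[(2)] Suppose that $(T-\tau_{k-1})/(T-\tau_k)$ is bounded. Then stabilization with rate $a$ is possible under \eqref{gain}, for some $\kappa>0$, with
\[
\beta_k=\frac1{T-\tau_k}-\frac1{T-\tau_{k-1}}.
\]
Any operators that stabilize \eqref{sys} in time $T$ satisfy $\limsup_k\beta_k^{-1}\ln(1+\|\cL_k\|)\ge d_\omega^2/4$.
\item[(3)] Let $\tau_k=T(1-(k+1)^{-p})$, $p>0$. Stabilization in time $T$ is possible with bounded gains if and only if $p\le1$, and with gains tending to $0$ if and only if $p<1$. For $p\le1$, one can have rate $a$ and $\|\cL_k\|=O(k^{p-1})$.
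\end{itemize}
\end{corollary}

\begin{remark}
Part (2) contains \eqref{old}, for every $b>1$ and every $K>0$. Indeed, the state just before a pulse is the image of the previously sampled state by a contraction. Hence \eqref{fb} can be rewritten in the sampled form of \cite{CGMZ} without increasing the gains. The controls tend to zero because $\|h_k\|_{L^2(\omega)}\le\|\Psi(\tau_k)\|+\|\Psi(\tau_k^-)\|$. Part (2) also applies to all the pulse sequences of \cite{BM}.
\end{remark}

The lower bounds do not depend on the form \eqref{fb}. Given numbers $g_k\ge0$, we call the controls in \eqref{sys} \emph{admissible} if
\[
\|h_k\|_{L^2(\omega)}\le g_k\sup_{\sigma\le t<\tau_k}\|\Psi(t)\|\qquad\text{whenever }\tau_k>\sigma.
\]
This allows nonlinear laws, delays, memory, and measurement of the whole state.

\begin{theorem}\label{lower}
Assume that $d_\omega>0$.
\begin{itemize}
\item[(1)] Let $b>1$. Suppose that, for all small $s$ and every state $\Psi_0$ given at $\sigma=T-s$, some admissible controls give $\|\Psi(T-s/b)\|\le\frac12\|\Psi_0\|$. Then
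\[
\liminf_{s\to0^+}\ s\sum_{\tau_k\in I_b(s)}\ln(1+g_k)\ge\frac{d_\omega^2}{4}.
\]
\item[(2)] Suppose that there are initial times arbitrarily close to $T$ for which, for every $\Psi_0$, some admissible controls give $\Psi(t)\to0$ as $t\to T^-$. Then
\[
\limsup_{k\to\infty}\ (T-\tau_k)\sum_{j=1}^k\ln(1+g_j)\ge\frac{d_\omega^2}{4}.
\]
\end{itemize}
\end{theorem}

The same construction replaces the exponential gain by an optimal polynomial one when the control acts at all times.

\begin{theorem}\label{cont}
Remove the pulses from \eqref{sys} and replace its first equation by
\[
\partial_t\psi-\Delta\psi=\mathbf{1}_\omega\,\cK(t)\big(\psi(t)_{|\omega}\big),
\]
where $\cK(t)$ is a bounded operator on $L^2(\omega)$ and $\cK$ is piecewise norm-continuous on compact subintervals of $[0,T)$. For every $a>0$ there are $C>0$ and such a $\cK$, with finite-rank values, for which \eqref{rate} holds and
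\[
\|\cK(t)\|\le\frac{C}{(T-t)^2},\qquad 0\le t<T.
\]
Conversely, if all solutions from all initial times tend to $0$ as $t\to T^-$, then
\[
\limsup_{t\to T^-}\,(T-t)^2\|\cK(t)\|\ge d_\omega^2/4 .
\]
\end{theorem}

To state the key step, let $E_\mu$ be the span of the eigenfunctions of the free system with eigenvalues at most $\mu^2$, and let $\Pi_\mu$ be the orthogonal projection onto $E_\mu$. Write $\Psi(t)=S(t,\sigma)\Psi_0$ for the solution of \eqref{sys}--\eqref{fb}.

\begin{theorem}\label{key}
There is $C_2=C_2(\Omega,\omega)>0$ with the following property. Let $\mu\ge1$, let $0\le\sigma<\sigma'<T$ with $\sigma'-\sigma\le1/\mu$, and let $g_k\ge0$ satisfy
\[
\sum_{\sigma<\tau_k\le\sigma'}\ln(1+g_k)\ge C_2\mu.
\]
Then there are operators $\cL_k$, for $\sigma<\tau_k\le\sigma'$, of rank at most $\dim E_\mu$, such that
\[
\|\cL_k\|\le g_k,\qquad \prod_{\sigma<\tau_k\le\sigma'}(1+\|\cL_k\|)\le\e^{C_2\mu},\qquad \Pi_\mu S(\sigma',\sigma)\Pi_\mu=0.
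\]
\end{theorem}

Thus many weak pulses can do the work of one pulse of gain $\e^{C\mu}$, and their effects multiply. The feedback writes a copy of the low frequencies into functions that vanish outside $\omega$ and are orthogonal to $E_\mu$. Each pulse amplifies this copy. Once the copy is large, the control that cancels the low frequencies is small compared with the measured signal. Diffusion then erases the copy. It is the operators that are small in this scheme: the state may pass through a large transient.

Theorem \ref{key} relies on a spectral inequality of Lebeau--Robbiano type \cite{LR,JL}.

\begin{theorem}\label{spec}
There is $C_0=C_0(\Omega,\omega)>0$ such that
\[
\|U\|\le\e^{C_0\mu}\|u\|_{L^2(\omega)}\qquad\text{for all }\mu\ge1\text{ and }U=(u,u_\Gamma)\in E_\mu.
\]
\end{theorem}

\begin{remark}
We regard Theorem \ref{spec} as a tool. For open $\omega$, it follows from the one-time observation estimate of \cite{CGMZ} by the argument of \cite[Theorem 2.1]{PWX}. The passage to measurable sets is that of \cite{BM}. We include a short direct proof. Related Carleman estimates for such boundary conditions appear in \cite{MMS,Bu}.
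\end{remark}

Section \ref{sec2} fixes the notation and collects some preliminary facts. Section \ref{sec3} proves Theorem \ref{spec}. Section \ref{sec4} contains the construction of the feedback and the lower bounds, and Section \ref{sec5} discusses extensions.

\section{Functional setting}\label{sec2}

All spaces are real. We write $\langle\cdot,\cdot\rangle$ for the inner product of $\LL$, and $\langle\cdot,\cdot\rangle_\omega$ and $\|\cdot\|_\omega$ for the inner product and norm of $L^2(\omega)$. For $k=1,2$, let
\[
\mathbb{H}^k=\{(u,u_\Gamma)\in H^k(\Omega)\times H^k(\Gamma):u_{|\Gamma}=u_\Gamma\}.
\]
The operator
\[
\A=\begin{pmatrix}\Delta&0\\-\partial_\nu&\Delta_\Gamma\end{pmatrix},\qquad D(\A)=\mathbb{H}^2,
\]
is self-adjoint, and $-\A$ is associated with the nonnegative form
\[
\mathfrak{a}(U,V)=\int_\Omega\nabla u\cdot\nabla v\,\dd x+\int_\Gamma\nabla_\Gamma u_\Gamma\cdot\nabla_\Gamma v_\Gamma\,\dd S,\qquad U,V\in\mathbb{H}^1;
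\]
see \cite{MMS} and \cite[Section 2]{CGMZ}. In particular, $\e^{t\A}$ is a self-adjoint contraction.

Define $B:L^2(\omega)\to\LL$ by $Bh=(\mathbf{1}_\omega h,0)$, so that $B^*(u,u_\Gamma)=u_{|\omega}$. The solution of \eqref{sys} is
\begin{equation}\label{duh}
\Psi(t)=\e^{(t-\sigma)\A}\Psi_0+\sum_{\sigma<\tau_k\le t}\e^{(t-\tau_k)\A}Bh_k.
\end{equation}
In closed loop, the $k$-th pulse multiplies the state by $I+B\cL_kB^*$. Hence $S(t,\sigma)=S(t,r)S(r,\sigma)$ for $\sigma\le r\le t$, and
\begin{equation}\label{prod}
\|S(t,\sigma)\|\le\prod_{\sigma<\tau_k\le t}(1+\|\cL_k\|).
\end{equation}
We fix once and for all a compact set $\omega'\subset\omega$ with $|\omega'|>0$.

\subsection{The weight function}\label{weight}

Let $d(x)=\dist(x,\Gamma)$. There is $\delta_0>0$ such that $d$ is of class $C^2$ on $\{x\in\overline\Omega:d\le\delta_0\}$, with $|\nabla d|=1$ there and $\nabla d=-\nu$ on $\Gamma$. Choose $m$ with $m\ge1+2\max(\|\nabla^2d\|,|\Delta d|)$ on this set, and put
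\[
\alpha=15m+1,\qquad \delta=\min\{\delta_0,\,1/\alpha,\,1/96\}.
\]
With an extra variable $y$, define
\[
Q=\{x\in\Omega:d(x)<\delta\}\times(-1,1),\qquad \Sigma=\Gamma\times(-1,1),\qquad
\varphi(x,y)=d(x)+\frac\alpha2d(x)^2-\frac{y^2}{8}.
\]
For functions of $(x,y)$, the symbols $\nabla$ and $\Delta$ refer to all $N+1$ variables, $\nabla_\Sigma=(\nabla_\Gamma,\partial_y)$ and $\Delta_\Sigma=\Delta_\Gamma+\partial_y^2$. Since $\alpha d\le1$ on $\overline Q$, we have there:
\begin{itemize}
\item[(1)] $\nabla\varphi\cdot\nabla d\ge1$ and $|\nabla\varphi|^2\le5$;
\item[(2)] $\|\nabla^2\varphi-\alpha\nabla d\otimes\nabla d\|\le m$ and $|\Delta\varphi-\alpha|\le m$;
\item[(3)] $\partial_\nu\varphi=-1$ and $|\nabla_\Sigma\varphi|\le\frac14$ on $\Sigma$;
\item[(4)] $\varphi\le1$ everywhere, $\varphi\le-\frac1{64}$ if $|y|\ge\frac12$, and $\varphi\ge-\frac1{128}$ if $|y|\le\frac14$.
\end{itemize}

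\subsection{Spectral and Gaussian estimates}

The embedding $\mathbb{H}^1\subset\LL$ is compact. Let $\Phi_j$ be an orthonormal basis of eigenfunctions of $-\A$, with eigenvalues $\lambda_j\ge0$. Then $E_\mu=\operatorname{span}\{\Phi_j:\lambda_j\le\mu^2\}$, and
\begin{equation}\label{high}
\|\e^{t\A}(I-\Pi_\mu)\|\le\e^{-\mu^2t},\qquad \|(I-\Pi_\mu)V\|\le\mu^{-1}\mathfrak{a}(V,V)^{1/2}\quad(V\in\mathbb{H}^1).
\end{equation}
Enlarging the form domain to $H^1(\Omega)\times H^1(\Gamma)$ can only lower the eigenvalues. The Weyl upper bounds for the Neumann Laplacian and for $\Delta_\Gamma$ therefore give
\begin{equation}\label{weyl}
\dim E_\mu\le C\mu^N,\qquad\mu\ge1.
\end{equation}
The next lemma is the classical Davies--Gaffney argument \cite{Da}.

\begin{lemma}\label{gauss}
Let $\mathcal{O}\subset\Omega$ be a ball with $\dist(\mathcal{O},\omega)\ge\rho>0$, and let $Z=(z,0)\in\LL$ with $z=0$ outside $\mathcal{O}$. Then $B^*Z=0$ and
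\[
\|B^*\e^{t\A}Z\|_\omega\le\e^{-\rho^2/(4t)}\|Z\|,\qquad t>0.
\]
\end{lemma}

\begin{proof}
Let $\lambda>0$, $\xi=\lambda\dist(\cdot,\mathcal{O})$ and $U(t)=\e^{t\A}Z$. Both $|\nabla\xi|$ and $|\nabla_\Gamma\xi|$ are at most $\lambda$. We have $-\nabla u\cdot\nabla(\e^{2\xi}u)\le|\nabla\xi|^2\e^{2\xi}u^2$, and likewise on $\Gamma$. Therefore
\[
\frac{\dd}{\dd t}\|\e^\xi U\|^2=-2\mathfrak{a}(U,\e^{2\xi}U)\le2\lambda^2\|\e^\xi U\|^2.
\]
This gives $\|B^*U(t)\|_\omega\le\e^{\lambda^2t-\lambda\rho}\|Z\|$. Take $\lambda=\rho/(2t)$.
\end{proof}

\section{Proof of the spectral inequality}\label{sec3}

We prove Theorem \ref{spec} in four steps. Let $z\in H^2(Q)$ have its trace in $H^2(\Sigma)$ and vanish near $\{d=\delta\}$ and near $\{|y|=1\}$. The first two steps show that, for some $C>0$ and $s_*\ge1$ depending only on $\Omega$, and all $s\ge s_*$,
\begin{equation}\label{carl}
s^3\int_Q\e^{2s\varphi}z^2+s^3\int_\Sigma\e^{2s\varphi}z^2\le C\int_Q\e^{2s\varphi}|\Delta z|^2+C\int_\Sigma\e^{2s\varphi}|\Delta_\Sigma z-\partial_\nu z|^2.
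\end{equation}

\textbf{Step 1. The interior terms.}
Put $v=\e^{s\varphi}z$, $\alpha_1=\alpha+3m$, and
\[
P_1v=\Delta v+s^2|\nabla\varphi|^2v,\qquad P_2v=-2s\nabla\varphi\cdot\nabla v-s\alpha_1v.
\]
Then $P_1v+P_2v=\e^{s\varphi}\Delta z-s(\alpha_1-\Delta\varphi)v$, and $2m\le\alpha_1-\Delta\varphi\le4m$. Hence
\begin{equation}\label{upper}
\int_QP_1v\,P_2v\le\int_Q\e^{2s\varphi}|\Delta z|^2+16m^2s^2\int_Qv^2.
\end{equation}
Integration by parts, which uses only two derivatives of $\varphi$, gives
\begin{align*}
\int_QP_1v\,P_2v={}&s\int_Q\big(2\nabla^2\varphi(\nabla v,\nabla v)+(\alpha_1-\Delta\varphi)|\nabla v|^2\big)\\
&+s^3\int_Q\big(2\nabla^2\varphi(\nabla\varphi,\nabla\varphi)-(\alpha_1-\Delta\varphi)|\nabla\varphi|^2\big)v^2+\mathcal{B},
\end{align*}
where, since $\partial_\nu\varphi=-1$,
\[
\mathcal{B}=s\int_\Sigma\Big(|\partial_\nu v|^2-2\partial_\nu v\,\nabla_\Sigma\varphi\cdot\nabla_\Sigma v-|\nabla_\Sigma v|^2-\alpha_1v\,\partial_\nu v+s^2|\nabla\varphi|^2v^2\Big).
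\]
By properties (1) and (2) of the weight, the first integrand over $Q$ is nonnegative, and the coefficient of $v^2$ in the second is at least $2\alpha-30m=2$. Thus
\begin{equation}\label{low}
\int_QP_1v\,P_2v\ge2s^3\int_Qv^2+\mathcal{B}.
\end{equation}

\textbf{Step 2. The boundary terms.}
Let $f=\e^{s\varphi}(\Delta_\Sigma z-\partial_\nu z)$. On $\Sigma$ we have $\e^{s\varphi}\partial_\nu z=\partial_\nu v+sv$. Multiplying $f$ by $v$ and integrating by parts on $\Sigma$, we obtain
\[
\int_\Sigma|\nabla_\Sigma v|^2=\int_\Sigma\big(s^2|\nabla_\Sigma\varphi|^2v^2-v\,\partial_\nu v-sv^2-fv\big)
\le\int_\Sigma\Big(\frac{s^2}{16}v^2+|v\,\partial_\nu v|+|fv|\Big).
\]
Together with property (3), this yields
\begin{align*}
\mathcal{B}&\ge s\int_\Sigma\Big(\tfrac34|\partial_\nu v|^2-\tfrac54|\nabla_\Sigma v|^2-\alpha_1|v\,\partial_\nu v|+s^2v^2\Big)\\
&\ge s\int_\Sigma\Big(\tfrac34|\partial_\nu v|^2+\tfrac{59}{64}s^2v^2-\big(\alpha_1+\tfrac54\big)|v\,\partial_\nu v|-\tfrac54|fv|\Big)
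\ge\frac{s^3}{2}\int_\Sigma v^2-\int_\Sigma f^2
\end{align*}
for large $s$. Now \eqref{carl} follows from \eqref{upper} and \eqref{low}.

\smallskip
\textbf{Step 3. Reduction to an interior set.}
For $U=\sum_{\lambda_j\le\mu^2}a_j\Phi_j$, let
\[
W(y)=(w(\cdot,y),w_\Gamma(\cdot,y))=\sum_{\lambda_j\le\mu^2}a_j\frac{\sinh(\sqrt{\lambda_j}\,y)}{\sqrt{\lambda_j}}\,\Phi_j,
\]
where the quotient means $y$ if $\lambda_j=0$. Since $W''=-\A W$, the function $w$ is harmonic in $\Omega\times\mathbb{R}$ and satisfies $\Delta_\Sigma w=\partial_\nu w$ on $\Sigma$. Moreover, $w(x,0)=0$, $\nabla w(x,0)=(0,u(x))$, and
\begin{equation}\label{Wb}
|y|\,\|U\|\le\|W(y)\|\le|y|\e^{\mu|y|}\|U\|,\qquad \|W'(y)\|+\mathfrak{a}(W(y),W(y))^{1/2}\le2\e^{\mu|y|}\|U\|.
\end{equation}

Let $K=\{x\in\Omega:d(x)\ge\delta/2\}\times[-1,1]$. Choose smooth cutoffs with $\chi_1=1$ on $[0,\delta/2]$, $\chi_1=0$ near $\delta$, $\chi_2\in C_c^\infty(-1,1)$, and $\chi_2=1$ on $[-\frac12,\frac12]$. We apply \eqref{carl} to $z=\chi_1(d(x))\chi_2(y)w$.

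The function $\Delta z$ is bounded by $C(|w|+|\nabla w|)$ and is supported in $K\cup\{|y|\ge\frac12\}$. On $\Sigma$, the function $\Delta_\Sigma z-\partial_\nu z=2\chi_2'\partial_yw+\chi_2''w$ is supported in $\{|y|\ge\frac12\}$. Also $\sup_K|w|\le\sup_K|\nabla w|$, because $w(x,0)=0$. Restrict the left side of \eqref{carl} to $\{d<\delta/2,\ |y|<\frac14\}$, and estimate $w$ directly on $K$. Property (4) and \eqref{Wb} give
\[
\|U\|\le C\Big(\int_{-1/4}^{1/4}\|W(y)\|^2\dd y\Big)^{1/2}\le C\e^{2s}\sup_K|\nabla w|+C\e^{\mu-s/128}\|U\|.
\]
Taking for $s$ a large fixed multiple of $\mu$, we conclude that
\begin{equation}\label{int}
\|U\|\le\e^{C\mu}\sup_K|\nabla w|.
\end{equation}

\textbf{Step 4. Propagation of smallness.}
We use the following special case of a theorem of Logunov and Malinnikova \cite[Theorem 5.1]{LM}. Let $G\subset\mathbb{R}^{N+1}$ be a bounded domain, let $K,K'\subset G$ be compact, and let $m_0>0$. There are $C>0$ and $\vartheta\in(0,1)$ such that
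\[
\sup_K|\nabla w|\le C\Big(\sup_{F\times\{0\}}|\nabla w|\Big)^{\vartheta}\Big(\sup_G|\nabla w|\Big)^{1-\vartheta}
\]
for every $w$ harmonic in $G$ and every measurable $F\subset\mathbb{R}^N$ with $F\times\{0\}\subset K'$ and $|F|\ge m_0$.

Take $K'=\omega'\times\{0\}$ and $G=\Omega'\times(-2,2)$, where $\Omega'\Subset\Omega$ is a domain containing $\omega'$ and $\{d\ge\delta/2\}$. Interior estimates for harmonic functions and \eqref{Wb} give $\sup_G|\nabla w|\le C\e^{3\mu}\|U\|$. By Chebyshev's inequality, the set
\[
F=\{x\in\omega':|u(x)|^2\le2\|u\|_\omega^2/|\omega'|\}
\]
has measure at least $|\omega'|/2$. So \eqref{int} gives $\|U\|\le\e^{C\mu}\|u\|_\omega^\vartheta\|U\|^{1-\vartheta}$, and Theorem \ref{spec} follows. \qed

\section{Finite-time stabilization}\label{sec4}

By Theorem \ref{spec}, the restriction of $B^*$ to $E_\mu$ is bounded below by $\e^{-C_0\mu}$. Its adjoint $\Pi_\mu B$ therefore has a right inverse
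\begin{equation}\label{R}
R:E_\mu\to L^2(\omega),\qquad \Pi_\mu BRU=U,\qquad\|R\|\le\e^{C_0\mu}.
\end{equation}
We also need a place inside $\omega$ in which to keep a copy of $E_\mu$. The copy must not disturb the low frequencies, and it must not be dissipated too quickly.

\begin{lemma}\label{store}
There are $c_1\in(0,1]$ and $C_1>0$, depending only on $\Omega$ and $\omega$, such that for every $\mu\ge1$ there is a linear isometry $J:E_\mu\to L^2(\omega)$ with
\begin{equation}\label{J}
\Pi_\mu BJ=0,\qquad \langle\e^{t\A}BJU,BJU\rangle\ge c_1\e^{-C_1\mu^2t}\|U\|^2\quad(t\ge0,\ U\in E_\mu).
\end{equation}
\end{lemma}

\begin{proof}
Choose $r_0>0$ with $r_0\sqrt N<\dist(\omega',\Gamma)$, and put $\epsilon=|\omega'|/(2|\Omega|)$. Consider a grid of cubes of side $r\le r_0$. The cubes that meet $\omega'$ lie in $\Omega$. Call a cube $P$ good if $|P\cap\omega'|\ge\epsilon r^N$. The other cubes cover a part of $\omega'$ of measure at most $\epsilon|\Omega|=|\omega'|/2$. So there are at least $|\omega'|/(2r^N)$ good cubes.

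Fix $\zeta\in C_c^\infty((0,1)^N)$ with $0\le\zeta\le1$ and $|\{\zeta=1\}|\ge1-\epsilon/2$. Let $\zeta_P$ be its rescaled copy in $P$. If $v=\sum_{P\text{ good}}c_P\zeta_P$ and $f=v_{|\omega}$, then $\|f\|_\omega^2\ge\frac\epsilon2r^N\sum c_P^2$. Hence
\[
\|v\|_{L^2(\Omega)}\le C_*\|f\|_\omega,\qquad\|\nabla v\|_{L^2(\Omega)}\le C_*r^{-1}\|f\|_\omega,
\]
with $C_*\ge1$ independent of $r$. These functions $f$ form a space $X_r\subset L^2(\omega)$ of dimension at least $|\omega'|/(2r^N)$.

Let $V=(v,0)\in\mathbb{H}^1$ and $\mu'=2C_*/r$. By \eqref{high},
\[
\|f\|_\omega^2=\langle Bf,V\rangle\le\|\Pi_{\mu'}Bf\|\,\|V\|+\|f\|_\omega\|(I-\Pi_{\mu'})V\|
\le C_*\|\Pi_{\mu'}Bf\|\,\|f\|_\omega+\tfrac12\|f\|_\omega^2.
\]
Consequently,
\[
\langle\e^{t\A}Bf,Bf\rangle\ge\e^{-\mu'^2t}\|\Pi_{\mu'}Bf\|^2\ge\frac{\e^{-\mu'^2t}}{4C_*^2}\|f\|_\omega^2,\qquad f\in X_r.
\]
By \eqref{weyl}, there is $r_1\le r_0$, independent of $\mu$, such that $\dim X_r\ge2\dim E_\mu$ for $r=r_1/\mu$. Then $X_r\cap\ker(\Pi_\mu B)$ has dimension at least $\dim E_\mu$. Any isometry $J$ from $E_\mu$ into this space satisfies \eqref{J}, with $c_1=1/(4C_*^2)$ and $C_1=4C_*^2/r_1^2$.
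\end{proof}

\subsection{Proof of Theorem \ref{key}}\label{seckey}

Set
\[
\theta=\frac{c_1}{8},\qquad C_2=\frac{2C_0+2C_1+1+\ln(7/c_1)}{\theta},\qquad \Lambda=C_1\mu^2,\qquad q_0=\frac13\e^{-(C_0+1)\mu}.
\]
After translating time and relabelling, we may assume that $\sigma=0$ and that the pulses are at $0<\tau_1<\dots<\tau_n\le\sigma'\le1/\mu$. After decreasing the $g_k$, we may also assume that $\prod_{k=1}^n(1+g_k)=\e^{C_2\mu}$. The bound on the product then follows from $\|\cL_k\|\le g_k$.

\smallskip
\textbf{Step 1. Open-loop controls.}
For $1\le k\le n$, define
\[
q_k=(1+\theta g_k)q_{k-1},\qquad \gamma_k=\e^{-\Lambda\tau_k}(q_k-q_{k-1})=\theta g_k\e^{-\Lambda\tau_k}q_{k-1}.
\]
Since $1+\theta g\ge(1+g)^\theta$, we have $q_n\ge q_0\e^{\theta C_2\mu}$. The choice of $C_2$ gives
\[
\sum_{k=1}^n\gamma_k\ge\e^{-C_1\mu}q_0\big(\e^{\theta C_2\mu}-1\big)\ge\frac2{c_1}\e^{(C_0+C_1)\mu}.
\]
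Thus $\varepsilon:=\big(\sum_k\gamma_k\big)^{-1}$ satisfies
\begin{equation}\label{eps}
\varepsilon\|R\|\le\frac{c_1}2\e^{-C_1\mu}\le1.
\end{equation}
For $U\in E_\mu$, put
\begin{equation}\label{H}
H_kU=\gamma_k\big(JU-\varepsilon R\e^{\tau_k\A}U\big),\qquad\text{so that}\qquad\|H_kU\|_\omega\le2\gamma_k\|U\|.
\end{equation}
Let $\Psi^U$ be the solution \eqref{duh} with initial state $U$ and controls $h_k=H_kU$. By \eqref{R} and \eqref{J},
\begin{equation}\label{kill}
\Pi_\mu\Psi^U(\sigma')=\Big(1-\varepsilon\sum_{k=1}^n\gamma_k\Big)\e^{\sigma'\A}U=0.
\end{equation}

\textbf{Step 2. A lower bound for the measured signal.}
The signal available at the $k$-th pulse is
\[
Y_kU:=B^*\Psi^U(\tau_k^-)=B^*\e^{\tau_k\A}U+\sum_{j<k}B^*\e^{(\tau_k-\tau_j)\A}BH_jU.
\]
We claim that
\begin{equation}\label{sig}
\|Y_kU\|_\omega\ge2\theta\e^{-\Lambda\tau_k}q_{k-1}\|U\|,\qquad U\in E_\mu.
\end{equation}
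By linearity we may take $\|U\|=1$.

Suppose first that $q_{k-1}\le2q_0$. Then $\sum_{j<k}\gamma_j\le q_{k-1}-q_0\le q_0$. Theorem \ref{spec} gives
\[
\|B^*\e^{\tau_k\A}U\|_\omega\ge\e^{-C_0\mu-\mu^2\tau_k}\ge3q_0.
\]
By \eqref{H}, $\|Y_kU\|_\omega\ge3q_0-2q_0\ge q_{k-1}/2$, which implies \eqref{sig}.

Suppose now that $q_{k-1}>2q_0$. We test $Y_kU$ against the unit vector $JU$. The free part contributes nothing, because $\e^{\tau_k\A}U\in E_\mu$ and $BJU\perp E_\mu$. Using \eqref{J}, \eqref{eps} and $\Lambda(\tau_k-\tau_j)\le C_1\mu$, we find
\begin{align*}
\|Y_kU\|_\omega\ge\langle Y_kU,JU\rangle_\omega
&\ge\sum_{j<k}\gamma_j\Big(c_1\e^{-\Lambda(\tau_k-\tau_j)}-\frac{c_1}2\e^{-C_1\mu}\Big)\\
&\ge\frac{c_1}2\e^{-\Lambda\tau_k}\sum_{j<k}\gamma_j\e^{\Lambda\tau_j}
=\frac{c_1}2\e^{-\Lambda\tau_k}(q_{k-1}-q_0)\ge\frac{c_1}4\e^{-\Lambda\tau_k}q_{k-1}.
\end{align*}
This is \eqref{sig} again.

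\smallskip
\textbf{Step 3. Closing the loop.}
By \eqref{sig}, the map $Y_k$ is injective. By \eqref{H}, \eqref{sig} and the definition of $\gamma_k$,
\[
\|H_kU\|_\omega\le g_k\|Y_kU\|_\omega,\qquad U\in E_\mu.
\]
As in Douglas' factorization lemma \cite{Do}, define $\cL_k=H_kY_k^{-1}$ on $Y_k(E_\mu)$ and $\cL_k=0$ on its orthogonal complement. Then $\|\cL_k\|\le g_k$, and $\cL_k$ has rank at most $\dim E_\mu$.

Since $\cL_kY_k=H_k$, induction on $k$ shows that the closed-loop solution issued from $U\in E_\mu$ is $\Psi^U$. So \eqref{kill} says that $\Pi_\mu S(\sigma',0)\Pi_\mu=0$. \qed

\subsection{Proof of Theorem \ref{lower}}\label{seclower}

As in Miller's lower bound for the cost of fast controls \cite{Mi}, we use an initial state located far from $\omega$. Let $0<\rho<d_\omega$, and choose a ball $\mathcal{O}$ and a unit vector $Z$ as in Lemma \ref{gauss}. Take $s$ so small that $\langle\e^{t\A}Z,Z\rangle\ge\frac34$ for $0\le t\le s$.

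Consider admissible controls for $\sigma=T-s$ and $\Psi_0=Z$. Put $p_k=\prod_{\sigma<\tau_j\le\tau_k}(1+g_j)$, an empty product being $1$. By induction, for $\tau_k>\sigma$,
\[
\sup_{\sigma\le t<\tau_k}\|\Psi(t)\|\le p_{k-1},\qquad\|h_k\|_\omega\le g_kp_{k-1}=p_k-p_{k-1}.
\]
Formula \eqref{duh} and Lemma \ref{gauss} now give, for $\sigma\le t<T$,
\begin{equation}\label{test}
\langle\Psi(t),Z\rangle\ge\frac34-\sum_{\sigma<\tau_k\le t}(p_k-p_{k-1})\exp\Big(-\frac{\rho^2}{4(T-\tau_k)}\Big).
\end{equation}

For part (1), take $t=T-s/b$. The left side of \eqref{test} is at most $\frac12$, and $T-\tau_k\le s$ in the sum. Hence
\[
\prod_{\tau_k\in I_b(s)}(1+g_k)\ge\frac14\e^{\rho^2/(4s)}.
\]
Let $s\to0$, and then $\rho\to d_\omega$.

For part (2), suppose that the conclusion fails. Then there are $\rho\in(0,d_\omega)$ and $\eta>0$ such that
\[
(1+\eta)\sum_{j=1}^k\ln(1+g_j)+\frac{\eta}{T-\tau_k}\le\frac{\rho^2}{4(T-\tau_k)}\qquad\text{for all large }k.
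\]
For small $s$, the sum in \eqref{test} is therefore at most
\[
\e^{-\eta/s}\sum_{\tau_k>\sigma}\frac{p_k-p_{k-1}}{p_k^{1+\eta}}\le\e^{-\eta/s}\int_1^\infty\frac{\dd x}{x^{1+\eta}}=\frac{\e^{-\eta/s}}{\eta}\le\frac14.
\]
So, for every $\sigma$ close enough to $T$ and all admissible controls, $\langle\Psi(t),Z\rangle\ge\frac12$ on $[\sigma,T)$. This contradicts the hypothesis. \qed

\begin{remark}\label{zero}
For a law \eqref{fb} with $g_k=\|\cL_k\|<1$ for all $k$, the conclusion of part (2) already follows from convergence to zero of all solutions issued at time $0$. Indeed, each $I+B\cL_kB^*$ is invertible and each $\e^{t\A}$ has dense range, so $S(\sigma,0)$ has dense range. Some solution issued at time $0$ thus has $\|\Psi(\sigma)\|=1$ and $\|\Psi(\sigma)-Z\|\le\frac14$. If the conclusion failed, the proof above would give $\langle\Psi(t),Z\rangle\ge\frac14$ on $[\sigma,T)$.
\end{remark}

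\subsection{Proof of Theorem \ref{main}}\label{secmain}

Clearly (ii) implies (iii). Steps 1 to 3 show that (i) implies (ii), by alternating Theorem \ref{key} with free dissipation in the manner of \cite{LR}. Step 4 shows that (iii) implies (i).

\smallskip
\textbf{Step 1. Choice of the feedback.}
By (i), there are $c>0$ and $0<s_0\le\min(1,T)$ such that
\[
\sum_{\tau_k\in I_b(s)}\beta_k\ge\frac cs,\qquad0<s\le s_0.
\]
Given $a>0$, put $\eta=(b-1)/b^3$ and choose an integer $M\ge1$ so large that
\begin{equation}\label{M}
\eta M^2-(C_2+1)M\ge D:=b^3(2C_2M+ab^3).
\end{equation}
For $j\ge0$, set
\[
s_j=s_0b^{-3j},\qquad T_j=T-s_j,\qquad\mu_j=M/s_j\ge1,
\]
and let $\kappa=C_2M^2/c$.

The interval $(T_j,T_{j+1}]$ is the union of the three consecutive intervals $I_b(s_j)$, $I_b(s_j/b)$ and $I_b(s_j/b^2)$. Each of them has length between $\eta s_j$ and $s_j$. Divide the middle one into $M$ equal half-open pieces. Each piece has length at most $1/\mu_j$, and one of them, say $(\sigma_j,\sigma_j']$, satisfies
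\[
\sum_{\sigma_j<\tau_k\le\sigma_j'}\kappa\beta_k\ge\frac{\kappa c}{Ms_j}=C_2\mu_j.
\]
On this piece we take the operators given by Theorem \ref{key} with $\mu=\mu_j$ and $g_k=\e^{\kappa\beta_k}-1$. All remaining $\cL_k$ are set to zero. Then \eqref{gain} holds.

\smallskip
\textbf{Step 2. Decay over one stage.}
By \eqref{prod} and Theorem \ref{key},
\begin{equation}\label{over}
\|S(t,\sigma)\|\le\e^{C_2M/s_j},\qquad T_j\le\sigma\le t\le T_{j+1}.
\end{equation}
Let $V=S(\sigma_j',\sigma_j)$. Then $S(T_{j+1},T_j)=\e^{\ell'\A}V\e^{\ell\A}$ with $\ell,\ell'\ge\eta s_j$. Since $\Pi_{\mu_j}V\Pi_{\mu_j}=0$, we can write
\[
V=(I-\Pi_{\mu_j})V+\Pi_{\mu_j}V(I-\Pi_{\mu_j}).
\]
The first term is damped by $\e^{\ell'\A}$ and the second by $\e^{\ell\A}$. By \eqref{high}, \eqref{over} and \eqref{M},
\begin{equation}\label{stage}
\|S(T_{j+1},T_j)\|\le2\e^{C_2\mu_j-\eta s_j\mu_j^2}\le\e^{-D/s_j}.
\end{equation}

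\textbf{Step 3. The decay estimate.}
Let $\sigma\in[T_i,T_{i+1})$ and $t\in[T_j,T_{j+1})$ with $\sigma\le t$. Use \eqref{over} on the first and last stages, and \eqref{stage} on those in between. Since $T-t>s_j/b^3$, we get
\[
\e^{a/(T-t)}\|S(t,\sigma)\|\le\exp\Big(\frac{ab^3+2C_2M}{s_j}-\sum_{i<l<j}\frac D{s_l}\Big)
=\exp\Big(\frac{D}{b^3s_j}-\sum_{i<l<j}\frac D{s_l}\Big).
\]
If $j\ge i+2$, the exponent is nonpositive, because $b^3s_j=s_{j-1}$. If $j\le i+1$, it is at most $D/s_i\le D/(T-\sigma)$.

No pulse is active on $[0,T_0]$. For $\sigma<T_0$ and any $t\in[\sigma,T)$, it follows that $\e^{a/(T-t)}\|S(t,\sigma)\|\le\e^{D/s_0}$. Hence \eqref{rate} holds in all cases with $C=DT/s_0$.

\smallskip
\textbf{Step 4. Necessity.}
Assume (iii) and $d_\omega>0$. Choose $b>1$ with $ab\ge C+1$, where $C$ is the constant in \eqref{rate}. Then $\|S(T-s/b,T-s)\|\le\e^{-1/s}\le\frac12$ for small $s$. The controls \eqref{fb} are admissible with $g_k=\|\cL_k\|$. Theorem \ref{lower}(1) and \eqref{gain} show that the lower limit in (i) is at least $d_\omega^2/(4\kappa)$. \qed

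\subsection{Proof of Corollary \ref{cor}}

Part (1) is Theorem \ref{main} with $\beta_k=1$.

For part (2), assume that $T-\tau_{k-1}\le b_0(T-\tau_k)$ for all $k$, and take $b=2b_0$. Let $k_1$ and $k_2$ be the last indices with $\tau_{k_1}\le T-s$ and $\tau_{k_2}\le T-s/b$. Then $T-\tau_{k_2}\le b_0(T-\tau_{k_2+1})<s/2$, so
\[
\sum_{\tau_k\in I_b(s)}\beta_k=\frac1{T-\tau_{k_2}}-\frac1{T-\tau_{k_1}}\ge\frac1s.
\]
Thus (i) holds, and Theorem \ref{main} applies.

Conversely, suppose that $\ln(1+\|\cL_k\|)\le\kappa'\beta_k$ for all large $k$. The sum telescopes, and
\[
\limsup_{k\to\infty}\,(T-\tau_k)\sum_{j=1}^k\ln(1+\|\cL_j\|)\le\kappa'.
\]
If the operators stabilize \eqref{sys} in time $T$, Theorem \ref{lower}(2) gives $\kappa'\ge d_\omega^2/4$.

Part (3) follows from part (2), since in this case $\beta_k=((k+1)^p-k^p)/T\sim pk^{p-1}/T$. \qed

\subsection{Proof of Theorem \ref{cont}}

The closed loop is now $\Psi'=\A\Psi+B\cK(t)B^*\Psi$. We keep the notation $S(t,\sigma)$ for its evolution operator, and the constants of Section \ref{seckey}.

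\smallskip
\textbf{Step 1. Construction.}
Let $\mu\ge1$ and $g=C_2\mu^2$. For $t\in[0,1/\mu]$, set
\[
q(t)=q_0\e^{\theta gt},\qquad\gamma(t)=\e^{-\Lambda t}q'(t),\qquad\varepsilon=\Big(\int_0^{1/\mu}\gamma(r)\,\dd r\Big)^{-1}.
\]
Since $q(1/\mu)=q_0\e^{\theta C_2\mu}$, inequality \eqref{eps} still holds. For $U\in E_\mu$, define
\[
H(t)U=\gamma(t)\big(JU-\varepsilon R\e^{t\A}U\big),\qquad
\Psi^U(t)=\e^{t\A}U+\int_0^t\e^{(t-r)\A}BH(r)U\,\dd r,
\]
and $Y(t)U=B^*\Psi^U(t)$. As in \eqref{kill}, $\Pi_\mu\Psi^U(1/\mu)=0$.

Let $\|U\|=1$. If $q(t)\le2q_0$, then
\[
\|Y(t)U\|_\omega\ge3q_0-2\int_0^t\gamma(r)\,\dd r\ge q_0\ge q(t)/2.
\]
If $q(t)>2q_0$, then
\[
\langle Y(t)U,JU\rangle_\omega\ge\frac{c_1}2\int_0^t\e^{-\Lambda(t-r)}\gamma(r)\,\dd r\ge\frac{c_1}4\e^{-\Lambda t}q(t).
\]
In both cases $\|Y(t)U\|_\omega\ge2\theta\e^{-\Lambda t}q(t)$, and so $\|H(t)U\|_\omega\le2\gamma(t)\le g\|Y(t)U\|_\omega$.

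The operator $\cK(t)=H(t)\big(Y(t)^*Y(t)\big)^{-1}Y(t)^*$ therefore has finite rank, is continuous in $t$, and has norm at most $g$. By uniqueness, $\Psi^U$ is the closed-loop solution issued from $U$. Thus $\Pi_\mu S(1/\mu,0)\Pi_\mu=0$. Gronwall's inequality gives $\|S(t,\sigma)\|\le\e^{C_2\mu}$ for $0\le\sigma\le t\le1/\mu$.

Now take $b=2$ and $s_0=\min(1,T)$ in Section \ref{secmain}. By \eqref{M} we have $\eta M\ge1$, so the middle interval of the $j$-th stage contains an interval of length $1/\mu_j$. Use the law above there, with $\mu=\mu_j$, and set $\cK=0$ elsewhere. Steps 2 and 3 of Section \ref{secmain} apply without change and give \eqref{rate}. On the $j$-th stage,
\[
\|\cK(t)\|\le C_2M^2s_j^{-2}\le C_2M^2(T-t)^{-2}.
\]

\textbf{Step 2. Optimality.}
Suppose that $\limsup_{t\to T^-}(T-t)^2\|\cK(t)\|<d_\omega^2/4$. Then there are $\rho\in(0,d_\omega)$ and $\eta>0$ such that, for $\sigma=T-s$ with $s$ small, the function $p(t)=\exp\int_\sigma^t\|\cK(r)\|\,\dd r$ satisfies
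\[
(1+\eta)\ln p(t)+\frac{\eta}{T-t}\le\frac{\rho^2}{4(T-t)},\qquad\sigma\le t<T.
\]
Start at time $\sigma$ from the vector $Z$ of Section \ref{seclower}. By Gronwall's inequality $\|\Psi(t)\|\le p(t)$, so the control has norm at most $p'(t)$. Duhamel's formula and Lemma \ref{gauss} give
\[
\langle\Psi(t),Z\rangle\ge\frac34-\e^{-\eta/s}\int_\sigma^t\frac{p'(r)}{p(r)^{1+\eta}}\,\dd r\ge\frac34-\frac{\e^{-\eta/s}}{\eta}\ge\frac12
\]
for small $s$. This solution does not tend to zero. \qed

\section{Conclusions and possible extensions}\label{sec5}

When $\omega$ is not dense, stabilization with the estimate \eqref{rate} is governed by one quantity: the sum of $\ln(1+\|\cL_k\|)$ over the pulses at distance comparable to $s$ from the final time. This sum must be at least of order $1/s$. Up to a constant factor, it can be distributed among the pulses in any prescribed way. The exponential gains of earlier impulse laws thus reflect the geometric spacing of their pulses.

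Section \ref{sec4} uses only Theorem \ref{spec}, the bounds \eqref{high} and \eqref{weyl}, Lemma \ref{gauss}, and the expression of the form on $C_c^\infty(\Omega)$. The same proofs therefore apply to the Dirichlet and Neumann heat equations in $\Omega$, for which the spectral inequality is \cite[Theorem 1]{BM}.

Several questions are left open. We have not determined the best constants, and $d_\omega^2/4$ is only a lower bound for them. Apart from Remark \ref{zero}, our lower bounds do not concern laws that are required to work from the initial time $0$ alone. The rank of our operators is $O((T-\tau_k)^{-N})$, and it would be of interest to find the pulse density needed when both the rank and the gain are bounded. Finally, Lemma \ref{store} needs a control region of positive volume, so the optimal gain for pulses acting only on $\Gamma$ remains to be found.

\end{document}
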